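\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{^{\top}}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathcal F}
\newcommand{\bqp}{\theta^{\rm BQP}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\trace}{trace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{The strength of local inequalities for the maximum $k$-colorable subgraph problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The maximum $k$-colorable subgraph (M$k$CS) problem asks how many vertices of a graph can be properly colored with $k$ colors. Kuryatnikova, Sotirov and Vera bound this number by a vector lifting semidefinite relaxation, which they tighten with boolean quadric polytope (BQP) inequalities. We determine how much such tightening can achieve. For every $k\ge1$ and $2\le r<s$, passing from all valid inequalities on $r$ vertices to all valid inequalities on $s$ vertices improves the bound by a factor of at most $(s-1)/(r-1)$, and we construct graphs that approach this factor. For the BQP inequalities the sharp factor is two. The case $k=1$ gives the worst-case ratio between levels $r$ and $s$ of the exact subgraph hierarchy for the stable set problem.

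For vertex-transitive graphs we prove that the BQP inequalities gain at most a factor $\sqrt2$. For the Kneser graphs we solve the vector lifting relaxation in closed form. We also show that for $k=2$ its worst-case gap on the Kneser graphs remains $4/3$ after adding all valid inequalities on any fixed number of vertices.
\end{abstract}

\section{Introduction}\label{sec:intro}

In the maximum $k$-colorable subgraph (M$k$CS) problem one is given a graph $G$ and $k$ colors, and wants to color as many vertices as possible so that adjacent vertices never share a color. The optimal value is denoted by $\alpha_k(G)$. For $k=1$ it is the stability number $\alpha(G)$, and for $k=2$ it is the order of a largest induced bipartite subgraph.

Narasimhan and Manber \cite{NM} bound $\alpha_k(G)$ by a generalization of the Lov\'asz $\vartheta$-number \cite{Lovasz}. Kuryatnikova, Sotirov and Vera \cite{KSV} derive three semidefinite programming (SDP) bounds $\theta^1_k\le\theta^2_k\le\theta^3_k$, the first two by vector lifting and the third by matrix lifting. Their best bound, which we denote by $\bqp_k$, results from adding inequalities of the boolean quadric polytope (BQP) \cite{Padberg} to $\theta^1_k$. Coutinho and Higino \cite{CH} prove the conjecture from \cite{KSV} that $\theta^3_k$ never exceeds the generalized $\vartheta'$-number. Generalized $\vartheta$-numbers of graphs with symmetry are studied in \cite{SS,CCOT}.

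Much of the computational work on these bounds relies on \emph{local} inequalities, that is, valid inequalities that involve few vertices. Barkel and Sotirov \cite{BS} add triangle, clique and odd hole inequalities to $\theta^3_k$. For the stable set problem, inequalities of these types are used in \cite{GrR,PR}. Imposing all valid inequalities on $r$ vertices gives level $r$ of the exact subgraph hierarchy of Adams, Anjos, Rendl and Wiegele \cite{AARW}, see also \cite{Gaar,GaR}.

The theoretical results on local inequalities that are closest to ours exhibit graphs on which they do not help. Gaar and Pucher \cite{GP} show this for the low levels of the exact subgraph hierarchy on Paley graphs, and Georgiou, Magen and Tourlakis \cite{GMT} for local hypermetric inequalities and the vertex cover problem. We ask how much local inequalities can help when the graph is most favorable to them. Goemans \cite{Goemans} studies this question for the traveling salesman problem. We are not aware of an earlier answer for the exact subgraph hierarchy, even for $k=1$. In the tables of \cite{KSV}, the BQP inequalities lower $\theta^1_k$ by less than three percent.

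The experiments in \cite{KSV} also raise questions about symmetric graphs. On most of the tested Kneser graphs $\theta^1_k$ and $\theta^2_k$ coincide, with three reported exceptions. Moreover, none of the tabulated bounds for Kneser graphs is tight when $k\ge2$, although the $\vartheta$-number is tight when $k=1$.

\medskip
\noindent\textbf{Outline and main results}
\medskip

Let $\sigma^r_k(G)$ be the vector lifting bound with all valid inequalities on at most $r$ vertices, so that $\sigma^2_k=\theta^1_k$ and $\sigma^3_k\le\bqp_k$. Our main result is that for all $k\ge1$ and $2\le r<s$,
\[
\sup_G\frac{\sigma^r_k(G)}{\sigma^s_k(G)}=\frac{s-1}{r-1},
\qquad\qquad
\sup_G\frac{\theta^1_k(G)}{\bqp_k(G)}=2 .
\]
To approach these ratios we build a graph with a family of cliques and a family of stable sets whose second moments are spectrally close. The SDP relaxation treats the cliques as if they were stable. We then arrange copies of this graph in a tree, in such a way that inequalities on a clique and one further vertex detect the error at almost every depth. The same construction gives the sharp factor for lifted rank inequalities. For odd holes it is $5/2$.

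Next, we consider vertex-transitive graphs. For these graphs and $k\ge2$ we prove that $\theta^2_k/\theta^1_k\le 2k/(k+\sqrt{k^2-1})$, and that this constant is sharp. The proof gives a formula for $\theta^1_k$ on the Kneser graphs, which explains the three exceptions. We also prove that $\bqp_k\ge\theta^3_k/\sqrt2$ for vertex-transitive graphs, and a similar result for the chromatic number bound of \cite{KSV} on arbitrary graphs. We do not know whether $\sqrt2$ is sharp.

Finally, we give Kneser graphs on $n$ vertices for which $\alpha_2=(\frac34+o(1))n$, while $\sigma^r_2=(1-o(1))n$ for $r$ as large as $\exp((\ln n)^{1/2-\gamma})$. Here $\gamma\in(0,\frac12)$ is any fixed number.

Section \ref{sec:form} defines the relaxations. Section \ref{sec:lower} bounds the gain from local inequalities, and Section \ref{sec:constr} contains the matching construction. Sections \ref{sec:sym} and \ref{sec:kneser} treat vertex-transitive graphs and Kneser graphs, and Section \ref{sec:concl} concludes.

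\medskip
\noindent\textbf{Notation.}
We write $[m]=\{1,\dots,m\}$. The symbols $I$, $J$ and $e$ stand for the identity matrix, the all-ones matrix and the all-ones vector. The relation $\ge$ between matrices is entrywise, and $\succeq$ is the semidefinite order. Further, $\ip{A}{B}=\trace(AB)$, $\|A\|$ is the spectral norm, and $\otimes$ is the Kronecker product. The vector $\diag(A)$ is the diagonal of $A$, and $\Diag(x)$ is the diagonal matrix with diagonal $x$.

\section{Problem formulation}\label{sec:form}

Let $G=(V,E)$ be a simple graph with $n\ge2$ vertices, and let $k\ge1$. A \emph{partial coloring} of $U\subseteq V$ is a map $f:U\to\{0,1,\dots,k\}$ such that $f^{-1}(a)$ is a stable set for every $a\in[k]$. The value $0$ marks the uncolored vertices. The \emph{moment matrix} of a random map $f:U\to\{0,\dots,k\}$ is indexed by $U\times[k]$ and has entries
\[
Y^{ab}_{ij}=\Pr[f(i)=a,\ f(j)=b].
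\]
We call the position $((i,a),(j,b))$ \emph{forbidden} if $a=b$ and $ij\in E$, or if $i=j$ and $a\ne b$. With a symmetric matrix $Y$ indexed by $V\times[k]$ we associate
\[
y=\diag(Y),\qquad Z=\sum_{a}Y^{aa},\qquad W=\sum_{a,b}Y^{ab},\qquad z=\diag(Z).
\]
The bound $\theta^2_k(G)$ is the maximum of $\trace(Y)$ subject to
\begin{equation}\label{eq:basic}
Y\ge0,\qquad Y\succeq yy\tr,\qquad Y\text{ vanishes at the forbidden positions}.
\end{equation}
For $\theta^1_k(G)$ one also requires
\begin{equation}\label{eq:rlt}
\sum_{b}Y^{ab}_{ij}\le Y^{aa}_{ii},\qquad z_i+z_j-1\le W_{ij}\qquad(i\ne j,\ a\in[k]).
\end{equation}
For $\bqp_k(G)$ one further requires, for all distinct $u,u',u''\in V\times[k]$,
\begin{align}
Y_{uu''}+Y_{u'u''}&\le Y_{u''u''}+Y_{uu'},\label{eq:tri1}\\
y_u+y_{u'}+y_{u''}&\le1+Y_{uu'}+Y_{uu''}+Y_{u'u''}.\label{eq:tri2}
\end{align}

We use the symmetry reduction of \cite[Theorem 3 and Remark 1]{KSV} in the following form. If $Y$ satisfies \eqref{eq:basic}, then
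\begin{equation}\label{eq:red}
Z_{ij}=0\ \ (ij\in E),\qquad \diag(W)=z,\qquad 0\le Z\le W,\qquad zz\tr\preceq W\preceq kZ,
\end{equation}
and \eqref{eq:rlt} implies
\begin{equation}\label{eq:redrlt}
z_i+z_j-1\le W_{ij}\le z_i\qquad(i\ne j).
\end{equation}
Conversely, let $(Z,W)$ satisfy \eqref{eq:red}. Then the matrix with blocks
\begin{equation}\label{eq:lift}
Y^{aa}=\frac Zk,\qquad Y^{ab}=\frac{W-Z}{k(k-1)}\quad(a\ne b)
\end{equation}
satisfies \eqref{eq:basic}, and for this matrix \eqref{eq:rlt} is equivalent to \eqref{eq:redrlt}.

The bound $\theta^3_k(G)$ is the maximum of $\trace(Z)$ over all $Z\ge0$ that vanish on $E$ and satisfy $z\le e$ and $kZ\succeq zz\tr$. With $\vartheta'$ denoting the Schrijver number \cite{Schrijver}, it is known \cite{KSV,BS} that
\begin{equation}\label{eq:chain}
\alpha_k(G)\le\bqp_k(G)\le\theta^1_k(G)\le\theta^2_k(G)\le\theta^3_k(G)\le\min\{k\vartheta'(G),n\}.
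\end{equation}

We say that $Y$ is \emph{exact} on $U$ if its submatrix indexed by $U\times[k]$ is the moment matrix of a random partial coloring of $U$. Equivalently, $Y$ satisfies every linear inequality in this submatrix that is valid for the M$k$CS problem. For $r\ge2$ we define
\[
\F^r=\{Y:\ Y\succeq yy\tr,\ Y\text{ is exact on every }U\text{ with }|U|\le r\},\qquad
\sigma^r_k(G)=\max_{Y\in\F^r}\trace(Y).
\]
For $k=1$ this is level $r$ of the exact subgraph hierarchy.

The joint distribution of $f(i)$ and $f(j)$ is determined by the moment matrix. The slacks in \eqref{eq:rlt} are the probabilities of the outcomes $(a,0)$ and $(0,0)$. Hence $\F^2$ is described by \eqref{eq:basic} and \eqref{eq:rlt}. Since \eqref{eq:tri1} and \eqref{eq:tri2} involve at most three vertices, we have
\[
\alpha_k(G)=\sigma^n_k(G),\qquad \sigma^3_k(G)\le\bqp_k(G)\le\sigma^2_k(G)=\theta^1_k(G).
\]

\section{Lower bounds on the strengthened relaxations}\label{sec:lower}

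In this section we turn a solution of a low level into a solution of a higher level by uncoloring vertices at random. For $\tau\in[0,1]$ let
\[
Y_\tau=\tau^2Y+\tau(1-\tau)\Diag(y).
\]
The diagonal of $Y_\tau$ is $\tau y$. If $Y$ satisfies \eqref{eq:basic}, then so does $Y_\tau$.

\begin{lemma}\label{lem:thin}
Let $Y\in\F^r$. Then $Y_\tau\in\F^r$ for all $\tau\in[0,1]$. If $s\ge r$ and $\tau=\frac{r-1}{s-1}$, then $Y_\tau\in\F^s$.
\end{lemma}

\begin{proof}
Let $U\subseteq V$. Suppose that $R$ is a random subset of $U$ such that $|R|\le r$, each vertex lies in $R$ with probability $\tau$, and each pair of vertices lies in $R$ with probability $\tau^2$. Given $R$, draw a partial coloring of $R$ whose moment matrix is the corresponding submatrix of $Y$, and leave $U\setminus R$ uncolored. The resulting moments are $\tau^2Y^{ab}_{ij}$ for $i\ne j$ and $\tau Y^{ab}_{ii}$ for $i=j$. Thus $Y_\tau$ is exact on $U$.

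For the first claim, put the vertices into $R$ independently. For the second claim, pad $U$ with dummy elements so that $|U|=s$. With probability $w=\frac{s(r-1)}{r(s-1)}\le1$ let $R$ be a uniformly random $r$-subset of $U$, and otherwise let $R=\emptyset$. The two probabilities are then $w\frac rs=\tau$ and $w\frac{r(r-1)}{s(s-1)}=\tau^2$.
\end{proof}

Taking traces gives the following result.

\begin{theorem}\label{thm:lower}
For every graph $G$, every $k\ge1$ and all $2\le r\le s$,
\[
\sigma^s_k(G)\ge\frac{r-1}{s-1}\,\sigma^r_k(G).
\]
\end{theorem}

\section{Graphs on which the lower bounds are tight}\label{sec:constr}

In this section we show that Theorem \ref{thm:lower} cannot be improved. The whole gain comes from the \emph{lifted rank inequalities}
\begin{equation}\label{eq:rank}
\sum_{i\in S}Z_{il}\le\alpha(G[S])\,z_l\qquad(S\subseteq V,\ l\notin S).
\end{equation}
They hold whenever $Y$ is exact on $S\cup\{l\}$, because the vertices of $S$ that have the color of $l$ form a stable set. They are products in the sense of Lov\'asz and Schrijver \cite{LS}. For the use of rank inequalities in SDP relaxations see \cite{PR,BS}.

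Throughout the section, $H$ is a graph on the vertex set $[h]$ with at least one edge, $L$ is a positive integer, and $q>\max\{h,2k\}$ is a prime.

\subsection{The construction}

Let $\psi$ be the quadratic character of $\mathbb F_q$, with $\psi(0)=0$. We call the elements of $[h]\times\mathbb F_q$ \emph{points}. A \emph{line} with slope $c$ is a set $\{(j,x_0+cj):j\in[h]\}$, where $x_0,c\in\mathbb F_q$. The line is \emph{positive} if $\psi(c)=1$ and \emph{negative} if $\psi(c)=-1$. There are $N=q(q-1)/2$ lines of each kind.

The \emph{base graph} has the points as its vertices. Distinct points $(j,x)$ and $(j',x')$ are adjacent if $j=j'$, or if $jj'\in E(H)$ and the line through them is positive. Thus each positive line induces a copy of $H$, and each negative line is a stable set.

Let $M^+$ and $M^-$ be the averages of $\mathbf 1_\ell\mathbf 1_\ell\tr$ over the positive and the negative lines $\ell$, respectively, where $\mathbf 1_\ell$ is the incidence vector of $\ell$. Both matrices have constant diagonal $1/q$.

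\begin{lemma}\label{lem:paley}
We have $\|M^+-M^-\|\le3h\,q^{-3/2}$.
\end{lemma}

\begin{proof}
Two points with $j\ne j'$ lie on exactly one line, whose slope is $(x-x')/(j-j')$. The two matrices agree in the entries with $j=j'$. Therefore $M^+-M^-=\frac1N\,C\otimes Q$, where $C_{jj'}=\psi(j-j')$ and $Q_{xx'}=\psi(x-x')$. The Paley matrix $Q$ satisfies $QQ\tr=qI-J$, so $\|Q\|=\sqrt q$. It remains to use $\|C\|\le h$ and $N\ge q^2/3$.
\end{proof}

We now define the graph $G(H,L,q)$. Its vertices are the pairs $(w,\xi)$, where $\xi$ is a point and $w=(\ell_1,\dots,\ell_{t-1})$ is a word of positive lines with $t\in[L]$. We call $t$ the \emph{depth} of the vertex, and write $V_t$ for the set of vertices of depth $t$. The edges are as follows.
\begin{itemize}
\item Vertices $(w,\xi)$ and $(w,\xi')$ with the same word are adjacent if $\xi$ and $\xi'$ are adjacent in the base graph.
\item Vertices with different words are adjacent, with one exception: $(w,\xi)$ and $(w',\xi')$ are nonadjacent if $w'$ begins with $(w,\ell)$ for a positive line $\ell$ that contains $\xi$.
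\end{itemize}
The graph has the following two properties.
\begin{itemize}
\item[(P1)] Each $V_t$ is partitioned into $h$ cliques, according to the first coordinate of the point.
\item[(P2)] If $t<t'$, then the non-neighbors in $V_t$ of a vertex of $V_{t'}$ induce a copy of $H$. Indeed, if the vertex has the word $(\ell_1,\dots,\ell_{t'-1})$, they are the pairs $((\ell_1,\dots,\ell_{t-1}),\xi)$ with $\xi\in\ell_t$.
\end{itemize}

\subsection{The relaxations with and without lifted rank inequalities}

We first show that $\theta^1_k$ counts almost all $h$ points of a positive line, at each depth and for each color.

\begin{lemma}\label{lem:large}
Let $G=G(H,L,q)$ and $\eta=3h/\sqrt q+k/q$. Then $\theta^1_k(G)\ge khL/(1+\eta)$.
\end{lemma}

\begin{proof}
Choose positive lines $\ell_1,\dots,\ell_L$ independently and uniformly, and let
\[
S=\{((\ell_1,\dots,\ell_{t-1}),\xi):\ t\in[L],\ \xi\in\ell_t\}.
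\]
Let $M=\mathbb E[\mathbf 1_S\mathbf 1_S\tr]$ and $m=\diag(M)$. Then $M\succeq mm\tr$, $e\tr m=hL$ and $m\le e/q$. Vertices of $S$ with different words are nonadjacent, so $M$ vanishes on all edges between different words. The diagonal block of $M$ that belongs to a word of length $t-1$ is $N^{1-t}M^+$.

Let $M'$ be obtained from $M$ by replacing each such block by $N^{1-t}M^-$. Then $M'$ has diagonal $m$, vanishes on all edges of $G$, and satisfies $0\le M'_{ij}\le m_i$. On the block in question $m$ equals $N^{1-t}/q$, so Lemma \ref{lem:paley} gives
\[
M'\succeq M-\frac{3h}{\sqrt q}\Diag(m)\succeq mm\tr-\frac{3h}{\sqrt q}\Diag(m).
\]
Next, define
\[
Y'=I_k\otimes M'+(J_k-I_k)\otimes\bigl(mm\tr-\Diag(m)^2\bigr),\qquad y'=\diag(Y')=e_k\otimes m .
\]
This matrix is nonnegative and vanishes at the forbidden positions. Moreover,
\[
Y'-y'(y')\tr=I_k\otimes(M'-mm\tr)-(J_k-I_k)\otimes\Diag(m)^2\succeq-\eta\Diag(y').
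\]
Hence $Y=(1+\eta)^{-2}\bigl(Y'+\eta\Diag(y')\bigr)$ has diagonal $y'/(1+\eta)$ and satisfies \eqref{eq:basic}. For $i\ne j$ we have
\[
\sum_bY^{ab}_{ij}=\frac{M'_{ij}+(k-1)m_im_j}{(1+\eta)^2}\le\frac{m_i(1+k/q)}{(1+\eta)^2}\le Y^{aa}_{ii},
\]
and $z_i+z_j\le2k/q<1$. Thus $Y$ satisfies \eqref{eq:rlt}. Its trace is $khL/(1+\eta)$.
\end{proof}

The lifted rank inequalities reduce the count from $h$ to about $\alpha(H)$.

\begin{lemma}\label{lem:small}
Let $G=G(H,L,q)$. Suppose that $Y$ satisfies \eqref{eq:basic}, and that \eqref{eq:rank} holds whenever $G[S]$ is isomorphic to $H$. Then
\[
\trace(Y)\le k\bigl(\alpha(H)L+h(1+\ln L)\bigr).
\]
\end{lemma}

\begin{proof}
Put $T_t=\sum_{i\in V_t}z_i$ and $B_{tt'}=\mathbf 1_{V_t}\tr Z\,\mathbf 1_{V_{t'}}$. Let $C_1,\dots,C_h$ be the cliques that partition $V_t$ by (P1). Since $Z$ is positive semidefinite and vanishes on the edges,
\[
B_{tt}\le h\sum_{j=1}^h\mathbf 1_{C_j}\tr Z\,\mathbf 1_{C_j}=hT_t .
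\]
For $t<t'$, property (P2) and \eqref{eq:rank}, summed over $l\in V_{t'}$, give $B_{tt'}\le\alpha(H)T_{t'}$.

Fix $j\in[L]$. Let $A$ be the set of indices of the $j$ largest numbers among $T_1,\dots,T_L$, and let $T_{(j)}=\min_{t\in A}T_t$. Suppose that $T_{(j)}>0$. We evaluate $zz\tr\preceq kZ$ at the vector $\sum_{t\in A}\mathbf 1_{V_t}/T_t$ and obtain
\[
j^2\le k\sum_{t,t'\in A}\frac{B_{tt'}}{T_tT_{t'}}\le k\,\frac{jh+j(j-1)\alpha(H)}{T_{(j)}} .
\]
Therefore $T_{(j)}\le k(\alpha(H)+h/j)$, which also holds if $T_{(j)}=0$. The claim follows by summing over $j$.
\end{proof}

\subsection{Worst-case ratios}

We can now prove the main result. A single graph nearly attains the bound of Theorem \ref{thm:lower} for all levels up to $s$ at once.

\begin{theorem}\label{thm:main}
Let $k\ge1$, $s\ge3$ and $\delta>0$. There is a graph $G$ such that for all $r\in\{2,\dots,s\}$,
\[
(1-\delta)\,\frac{s-1}{r-1}\le\frac{\sigma^r_k(G)}{\alpha_k(G)}\le(1+\delta)\,\frac{s-1}{r-1}.
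\]
Consequently, $\displaystyle\sup_G\frac{\sigma^r_k(G)}{\sigma^s_k(G)}=\frac{s-1}{r-1}$ for all $k\ge1$ and $2\le r<s$.
\end{theorem}

\begin{proof}
Let $G=G(K_{s-1},L,q)$, and let $L$ and $q$ tend to infinity. Choose $k$ distinct lines $\ell^1,\dots,\ell^k$ of slope one, and a point $\xi_a\in\ell^a$ for each $a$. These lines are positive and pairwise disjoint. Giving color $a$ to the $L$ vertices of the form $((\ell^a,\dots,\ell^a),\xi_a)$ shows that $\alpha_k(G)\ge kL$.

Every $Y\in\F^s$ satisfies \eqref{eq:rank} for $|S|=s-1$. Hence Lemmas \ref{lem:large} and \ref{lem:small} give
\[
kL\le\alpha_k(G)\le\sigma^s_k(G)\le(1+o(1))kL,\qquad\sigma^2_k(G)\ge(1-o(1))(s-1)kL .
\]
By Theorem \ref{thm:lower},
\[
\frac{\sigma^2_k(G)}{r-1}\le\sigma^r_k(G)\le\frac{s-1}{r-1}\,\sigma^s_k(G).
\]
Both claims follow.
\end{proof}

\begin{corollary}\label{cor:bqp}
For every $k\ge1$ we have $\sup_G\theta^1_k(G)/\bqp_k(G)=2$.
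\end{corollary}

\begin{proof}
Theorem \ref{thm:lower} gives $\bqp_k\ge\sigma^3_k\ge\theta^1_k/2$. For an edge $ij$, summing \eqref{eq:tri1} over the triples $(i,a),(j,a),(l,a)$ with $a\in[k]$ gives \eqref{eq:rank} for $S=\{i,j\}$. Now apply Lemmas \ref{lem:large} and \ref{lem:small} with $H=K_2$.
\end{proof}

The construction also measures the strength of individual classes of inequalities. For a nonempty family $\mathcal H$ of graphs, each with at least one edge, let $\theta^{\mathcal H}_k(G)$ be the bound $\theta^1_k(G)$ strengthened by \eqref{eq:rank} for all $S$ that induce a member of $\mathcal H$.

\begin{corollary}\label{cor:rank}
For every $k\ge1$,
\[
\sup_G\frac{\theta^1_k(G)}{\theta^{\mathcal H}_k(G)}=\sup_{H\in\mathcal H}\frac{|V(H)|}{\alpha(H)} .
\]
In particular, the ratio is $5/2$ for the family of odd holes, and it is unbounded for the family of cliques.
\end{corollary}

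\begin{proof}
Lemmas \ref{lem:large} and \ref{lem:small} show that the left side is at least the right side. Suppose that the right side is finite, and let $\tau$ be its reciprocal. If $Y\in\F^2$, then $Y_\tau\in\F^2$ by Lemma \ref{lem:thin}. Since $Z_{il}\le z_l$, for each $S$ under consideration we have
\[
\tau^2\sum_{i\in S}Z_{il}\le\tau^2|S|z_l\le\alpha(G[S])\,\tau z_l .
\]
Thus $Y_\tau$ satisfies the added inequalities.
\end{proof}

\begin{remark}
The order of $G(H,L,q)$ is exponential in $L$. Our results therefore do not conflict with the small gains reported in \cite{KSV} for graphs with at most $200$ vertices.
\end{remark}

\section{Bounds for graphs with symmetry}\label{sec:sym}

In this section we show that local inequalities gain less on vertex-transitive graphs. We assume that $G$ has at least one edge. Let $p$ be the largest number for which there is a symmetric matrix $\Phi$ with
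\begin{equation}\label{eq:phi}
\diag(\Phi)=e,\qquad\Phi\ge0,\qquad\Phi_{ij}=0\ \ (ij\in E),\qquad\Phi\succeq pJ .
\end{equation}
Then $1/p$ is Szegedy's lower bound $\vartheta^+(\bar G)$ on the chromatic number \cite{Szegedy}. Note that $\Phi\le J$, and that the submatrix of an edge gives $p\le\frac12$. For vertex-transitive graphs one has $p=\vartheta'(G)/n$, see \cite{Szegedy}.

\subsection{The vector lifting relaxations}

If $G$ is $\Delta$-regular with smallest adjacency eigenvalue $-\lambda\Delta$, then its \emph{Hoffman bound} is $n\lambda/(1+\lambda)$. The first identity in the next theorem has close analogues in \cite{SS,CCOT}. The new part is the statement on $\theta^1_k$.

\begin{theorem}\label{thm:vt}
Let $G$ be vertex-transitive, $p=\vartheta'(G)/n$ and $\beta=\min\{1,\frac{(k-1)p}{1-p}\}$. Then
\[
\theta^2_k(G)=\theta^3_k(G)=n\min\{kp,1\},\qquad\theta^1_k(G)\ge n\min\Bigl\{kp,\frac1{2-\beta}\Bigr\}.
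\]
The inequality is an equality if $\vartheta'(G)$ equals the Hoffman bound.
\end{theorem}

\begin{proof}
Let $\Phi$ satisfy \eqref{eq:phi}. For $0\le\zeta\le\min\{kp,1\}$ define
\begin{equation}\label{eq:sol}
Z=\zeta\Phi,\qquad W=\zeta\bigl(\beta J+(1-\beta)\Phi\bigr).
\end{equation}
Both matrices have diagonal $\zeta e$, and $0\le Z\le W\le\zeta J$. Since $\beta+(1-\beta)p=\min\{kp,1\}$, we have $W\succeq\zeta^2J$. Also,
\[
kZ-W=\zeta\bigl((k-1+\beta)\Phi-\beta J\bigr)\succeq\zeta\bigl((k-1)p-\beta(1-p)\bigr)J\succeq0 .
\]
So \eqref{eq:red} holds, and the first claim follows from \eqref{eq:chain}. If in addition $\zeta\le1/(2-\beta)$, then $W_{ij}\ge\zeta\beta\ge2\zeta-1$, so \eqref{eq:redrlt} holds. This proves the lower bound on $\theta^1_k(G)$.

Suppose now that $\vartheta'(G)$ equals the Hoffman bound, that is, $\lambda=p/(1-p)$. By \eqref{eq:chain} it suffices to prove $\theta^1_k(G)\le n/(2-\beta)$ when $\beta=(k-1)\lambda<1$. Let $A$ be the adjacency matrix, and let $(Z,W)$ be any solution of \eqref{eq:red} and \eqref{eq:redrlt}. From $\ip{A+\lambda\Delta I}{kZ-W}\ge0$ we get $\ip AW\le\beta\Delta\trace(Z)$. Summing \eqref{eq:redrlt} over the ordered pairs of adjacent vertices gives $\ip AW\ge\Delta(2\trace(Z)-n)$. Hence $\trace(Z)\le n/(2-\beta)$.
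\end{proof}

The vertices of the Kneser graph $K(v,d)$, where $v\ge2d$, are the $d$-subsets of $[v]$, and disjoint subsets are adjacent. Its stability number and its Hoffman bound both equal $\frac dv\binom vd$, see \cite{Lovasz}. Thus $p=d/v$, and we obtain the following formula.

\begin{corollary}\label{cor:kneser}
Let $k\ge2$ and $v\ge2d$. If $v\le kd$, then $\theta^1_k(K(v,d))=\binom vd$. Otherwise
\[
\theta^1_k(K(v,d))=\binom vd\min\Bigl\{\frac{kd}v,\ \frac{v-d}{2v-(k+1)d}\Bigr\}.
\]
\end{corollary}

The second term is the smaller one exactly when $(v-kd)(v-(k+1)d)<0$. Hence $\theta^1_k<\theta^2_k$ on $K(v,d)$ if and only if $kd<v<(k+1)d$. Table \ref{tab:kneser} lists the three cases of strict inequality reported in \cite{KSV}.

\begin{table}[ht]
\caption{Corollary \ref{cor:kneser} and the values computed in \cite{KSV}.}\label{tab:kneser}
\begin{center}
\renewcommand{\arraystretch}{1.2}
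\begin{tabular}{|l|c|c|c|c|}
\hline
Graph&$k$&$\theta^2_k$&$\theta^1_k$ in \cite{KSV}&Corollary \ref{cor:kneser}\\ \hline
$K(5,2)$&2&8&7.5&$10\cdot3/4$\\
$K(15,2)$&7&98&97.5&$105\cdot13/14$\\
$K(14,5)$&2&1430&1386&$2002\cdot9/13$\\ \hline
\end{tabular}
\end{center}
\end{table}

\begin{corollary}\label{cor:vt}
For $k\ge2$, the supremum of $\theta^2_k(G)/\theta^1_k(G)$ over vertex-transitive graphs is $2k/(k+\sqrt{k^2-1})$. This number is at most $8-4\sqrt3<1.072$.
\end{corollary}

\begin{proof}
If $kp\ge1$, the ratio is one. Otherwise Theorem \ref{thm:vt} bounds it by $\max\{1,kp(2-\beta)\}$, with equality for the Kneser graphs. With $x=1-p$,
\[
kp(2-\beta)=k\Bigl(2k-(k+1)x-\frac{k-1}x\Bigr)\le2k\bigl(k-\sqrt{k^2-1}\bigr)=\frac{2k}{k+\sqrt{k^2-1}} .
\]
Equality holds at $x=\sqrt{(k-1)/(k+1)}$. The corresponding $p$ lies in $(0,1/k)$, so it is a limit of ratios $d/v$ with $v>kd$.
\end{proof}

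\subsection{Boolean quadric polytope inequalities}

Let $\Psi$ be a nonnegative positive semidefinite matrix with unit diagonal. Applying the Cauchy--Schwarz inequality to its Gram vectors gives
\begin{equation}\label{eq:root}
\Psi_{il}+\Psi_{jl}\le\sqrt{2+2\Psi_{ij}}\le\sqrt2+\Psi_{ij}.
\end{equation}
So a solution with constant diagonal can violate \eqref{eq:tri1} only by a factor $\sqrt2$.

\begin{theorem}\label{thm:root}
\begin{itemize}
\item[(i)] If $G$ is vertex-transitive, then $\bqp_k(G)\ge\theta^3_k(G)/\sqrt2$ for every $k\ge1$.
\item[(ii)] For any graph $G$ with an edge and any $k\ge\sqrt2\,\vartheta^+(\bar G)$, we have $\sigma^3_k(G)=\bqp_k(G)=n$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\tau=1/\sqrt2$.

(i) Take \eqref{eq:sol} with $\zeta=\min\{kp,1\}$, and let $Y$ be given by \eqref{eq:lift}. We show that $Y_\tau$ satisfies \eqref{eq:rlt}--\eqref{eq:tri2}. The first inequality in \eqref{eq:rlt} follows from $W\le\zeta J$. From $W\succeq\zeta^2J$ we get $W_{ij}\ge2\zeta^2-\zeta$, so the slack of the second one is
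\[
1-2\tau\zeta+\tau^2W_{ij}\ge1-(\sqrt2+\tfrac12)\zeta+\zeta^2>0 .
\]
Inequality \eqref{eq:tri1} follows from \eqref{eq:root} with $\Psi=kY/\zeta$. For \eqref{eq:tri2}, put $x=3\zeta/k$. Since $Y\succeq yy\tr$, the three off-diagonal entries of $Y$ in \eqref{eq:tri2} add up to at least $(x^2-x)/2$. The slack for $Y_\tau$ is therefore at least
\[
1-\tau x+\tfrac12\tau^2(x^2-x)\ge1-\tfrac12(1+\tfrac\tau2)^2>0 .
\]

(ii) Let $Z=\tau\Phi+(1-\tau)I$ and $W=J$. Since $k\tau p\ge1$, this pair satisfies \eqref{eq:red} and \eqref{eq:redrlt}. Note that $k\ge3$, because $p\le\frac12$. It remains to show that the matrix \eqref{eq:lift} is exact on any three vertices $i,j,l$.

Assume that $Z_{ij}$ is the smallest of the three off-diagonal entries. We partition $\{i,j,l\}$ at random. We take a single class with probability $Z_{ij}$, the classes $\{i,l\},\{j\}$ with probability $Z_{il}-Z_{ij}$, and the classes $\{j,l\},\{i\}$ with probability $Z_{jl}-Z_{ij}$. By \eqref{eq:root} these probabilities add up to at most one, and with the remaining probability we take three singletons. Adjacent vertices never share a class. Giving the classes distinct, uniformly random colors produces the moments \eqref{eq:lift}.
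\end{proof}

In \cite[Section 8.3]{KSV} the chromatic number is bounded from below by one plus the largest $k$ for which a relaxation has value less than $n$. By part (ii), no inequalities on three vertices can raise this bound above $\lceil\sqrt2\,\vartheta^+(\bar G)\rceil$.

\section{Higher levels for the Kneser graphs}\label{sec:kneser}

In this section $k=2$. We show that $\sigma^r_2(K(v,d))$ stays close to the number of vertices up to very high levels when $v$ is close to $2d$. We color the vertices by Gaussian thresholds, as in \cite{KMS}, and then remove the rare conflicts. The next lemma does the second step. The idea of repairing almost feasible local distributions by smoothing is used by Raghavendra and Steurer \cite{RS}. Here the zeros on the edges must be preserved exactly.

\begin{lemma}\label{lem:repair}
Let $k=2$, $r\ge2$, $\nu\in(0,1)$ and $\kappa=\nu/(3072r^4)$. Let $Y^*$ be the moment matrix of a random map $f:V\to\{0,1,2\}$, which need not be a partial coloring. Suppose that $Y$ satisfies \eqref{eq:basic}, that $y\ge e/8$, and that all entries of $Y-Y^*$ have absolute value at most $\kappa^2$. Then $\sigma^r_2(G)\ge(1-\nu)\trace(Y)$.
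\end{lemma}

\begin{proof}
Let $\tau=1/(32r)$ and $\hat Y=(1-\nu)Y+\nu Y_\tau$. By convexity $\hat Y$ satisfies \eqref{eq:basic}. It suffices to show that $\hat Y$ is exact on every $U$ with $|U|\le r$. We restrict all matrices to $U\times[2]$.

Call a pair of distinct indices $(i,a),(j,b)$ \emph{light} if its entry in $Y^*$ is at most $\kappa$. All forbidden pairs are light. Let $f^0$ be identically zero if $f(i)=a$ and $f(j)=b$ for some light pair, and let $f^0=f|_U$ otherwise. Then $f^0$ is a partial coloring. Its moment matrix $Y^0$ vanishes on the light pairs, and $0\le Y^*-Y^0\le2r^2\kappa J$ by the union bound.

Let $R=Y-(1-\kappa)Y^0$. Its entries have absolute value at most $\kappa^2+2r^2\kappa+\kappa\le3r^2\kappa$. Its off-diagonal entries are nonnegative. This is clear for the light pairs, and for the others
\[
Y_{uu'}\ge Y^*_{uu'}-\kappa^2\ge(1-\kappa)Y^*_{uu'}\ge(1-\kappa)Y^0_{uu'} .
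\]
Now write
\[
\hat Y=(1-\nu)(1-\kappa)Y^0+D,\qquad D=(1-\nu)R+\nu Y_\tau .
\]
The matrix $D$ is nonnegative off the diagonal and vanishes at the forbidden positions. Moreover, $\trace(D)\le2r(\nu\tau+3r^2\kappa)\le\nu$, and
\[
D_{uu}-\sum_{u'\ne u}D_{uu'}\ge\nu\Bigl(\frac\tau8-2r\tau^2\Bigr)-6r^3\kappa=0 .
\]
Identify a partial coloring with its set of (vertex, color) pairs. Give weight $D_{uu'}$ to each non-forbidden set $\{u,u'\}$, and weight $D_{uu}-\sum_{u'\ne u}D_{uu'}$ to each set $\{u\}$. These weights have moments $D$ and total at most $\trace(D)\le\nu$. Add the distribution of $f^0$ with weight $(1-\nu)(1-\kappa)$, and give the remaining weight to the empty coloring. The result is a probability distribution with moment matrix $\hat Y$.
\end{proof}

\begin{theorem}\label{thm:high}
Let $v>2d$, $\eps=1-2d/v$ and $r\ge2$. Then
\[
\sigma^r_2(K(v,d))\ge\Bigl(1-6\sqrt{\eps\ln(r/\eps)}\Bigr)\binom vd .
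\]
\end{theorem}

\begin{proof}
Let $n=\binom vd$ and $\delta=6\sqrt{\eps\ln(r/\eps)}$. We may assume that $\delta<1$. Then $\eps<\delta/24$ and $r/\eps>48$.

For a vertex $A$, let $x_A\in\mathbb R^v$ have entries $1/\sqrt v$ on $A$ and $-1/\sqrt v$ elsewhere. The Gram matrix $P$ of these unit vectors has entries $P_{AB}=1-4(d-|A\cap B|)/v$. Hence $P_{AB}\ge\rho:=-1+2\eps$, with equality on the edges.

Let $g$ be a standard Gaussian vector. Put $f(A)=1$ if $g\tr x_A>\delta$, put $f(A)=2$ if $g\tr x_A<-\delta$, and put $f(A)=0$ otherwise. The moment matrix $Y^*$ of $f$ has constant diagonal $m=\Pr[g_1>\delta]$, and $Y^*\succeq m^2J$. Here $m>0.15$ and $2m\ge1-0.8\delta$.

The entries of $Y^*$ for equal colors are $F(P_{AB})$, where $F(c)$ is the probability that two standard Gaussians with correlation $c$ both exceed $\delta$. The function $F$ is nondecreasing by Slepian's inequality \cite{Slepian}. For an edge $AB$, the variable $g\tr(x_A+x_B)$ has variance $4\eps$. Therefore
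\[
F(\rho)\le\Pr[g\tr(x_A+x_B)>2\delta]\le\exp\bigl(-\delta^2/(2\eps)\bigr)=(\eps/r)^{18}.
\]
Define
\[
\eta=\frac{F(\rho)}{|\rho|}\le2(\eps/r)^{18},\qquad t=\frac m{m+\eta},\qquad Y=t^2\bigl(Y^*+\eta\,I_2\otimes P\bigr).
\]
The function $F(c)+\eta c$ is nondecreasing and vanishes at $c=\rho$. So $Y$ is nonnegative and vanishes at the forbidden positions. Its diagonal entries equal $tm$, and $Y\succeq t^2m^2J$. Thus $Y$ satisfies \eqref{eq:basic}. We also have $tm\ge m-\eta\ge\frac18$. The entries of $Y-Y^*$ have absolute value at most
\[
(1-t^2)m+\eta\le3\eta\le6\cdot48^{-10}\,\frac{\eps^2}{r^8}\le\Bigl(\frac\eps{3072r^4}\Bigr)^2 .
\]
Lemma \ref{lem:repair} with $\nu=\eps$ now gives
\[
\sigma^r_2(K(v,d))\ge2n(1-\eps)(m-\eta)\ge(1-0.8\delta-2\eps)n\ge(1-\delta)n.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:gap}
Fix $\gamma\in(0,\frac12)$, and let $v=2d+\lceil d^{(1+\gamma)/2}\rceil$ and $n=\binom vd$. As $d\to\infty$,
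\[
\alpha_2(K(v,d))=(\tfrac34+o(1))n,\qquad\sigma^r_2(K(v,d))=(1-o(1))n\quad\text{for }2\le r\le\exp\bigl((\ln n)^{1/2-\gamma}\bigr).
\]
For every fixed $r\ge2$, the supremum of $\sigma^r_2/\alpha_2$ over all Kneser graphs is $4/3$.
\end{corollary}

\begin{proof}
We have $\eps=\Theta(d^{(\gamma-1)/2})$ and $\ln n\le v$. Hence $\eps\ln(r/\eps)\to0$, and Theorem \ref{thm:high} gives the claim on $\sigma^r_2$.

Kleitman \cite{Kleitman} proves that the union of two intersecting families of subsets of $[v]$ has at most $\frac34\,2^v$ members. We apply this to the up-closures of the two color classes of an optimal coloring. The proportion of $j$-subsets that belong to an up-closed family is nondecreasing in $j$, so
\[
\frac{\alpha_2(K(v,d))}n\sum_{j\ge d}\binom vj\le\frac34\,2^v .
\]
The sum is $(1-o(1))2^v$, because $(v-2d)/\sqrt v\to\infty$. Hence $\alpha_2\le(\frac34+o(1))n$.

In any Kneser graph, the sets that meet $\{1,2\}$ can be colored with two colors. So $\alpha_2\ge(2p-p^2)n$, where $p=d/v\le\frac12$. This gives the matching lower bound on $\alpha_2$. Together with $\sigma^r_2\le2pn$, it also shows that $\sigma^r_2/\alpha_2\le4/3$ for every Kneser graph.
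\end{proof}

The same argument shows that $4/3$ is also the worst-case gap of the elementary bound $2\alpha(G)$ on the Kneser graphs. In this sense no fixed level improves on that bound.

\section{Conclusion}\label{sec:concl}

We have determined the largest possible effect of local inequalities on the bound $\theta^1_k$ of \cite{KSV}. Inequalities on $s$ vertices gain at most a factor $s-1$, and the BQP inequalities gain at most a factor two. Both factors are sharp for every $k$, and both are approached with lifted clique inequalities alone, see Theorem \ref{thm:main} and Corollaries \ref{cor:bqp} and \ref{cor:rank}. On vertex-transitive graphs the possible gains from inequalities on two vertices and from BQP inequalities are bounded in Corollary \ref{cor:vt} and Theorem \ref{thm:root}.

Two questions remain open. The first is whether the constant $\sqrt2$ in Theorem \ref{thm:root} is sharp. The second is how many vertices a graph needs in order to come close to the ratios in Theorem \ref{thm:main}.

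\end{document}
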